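\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\journal{arxiv.org}

\begin{document}

\begin{frontmatter}

\title{Strategy-Proof Dominant Resource Fairness for Indivisible Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dominant Resource Fairness (DRF) is fair, Pareto efficient and strategy-proof when tasks are divisible. With indivisible tasks these properties are known to conflict, and the DRF loop can be manipulated. We study how much efficiency a deterministic mechanism for a single resource pool must give up to restore strategy-proofness.

We present Look-Ahead DRF, a polynomial-time mechanism under which no coalition can make all of its members better off by lying. It has sharing incentive and is envy-free up to one task. With $m$ resources, it falls short of an efficient divisible allocation by fractions of at most $m$ tasks in total, whatever the number of users. When all demands are positive, it falls short by a fraction of one task.

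We then show that exact efficiency forces dictatorship. For positive real demands and any number of users, every strategy-proof and Pareto efficient mechanism lets one fixed user run as many tasks as she could run alone, whenever the tasks of the others are small enough. The threshold may depend on the mechanism and on the resource proportions of the tasks. Finally, every strategy-proof mechanism that is envy-free up to one task sometimes wastes almost a whole task of the largest user, even though all other tasks are arbitrarily small in comparison.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{introduction}

Dominant Resource Fairness (DRF) \cite{ghodsi} divides several resources, such as processors and memory, among users whose tasks need them in different proportions. Its appeal rests on four properties: Sharing Incentive, Envy-Freeness, Pareto Efficiency and Strategy-Proofness. These hold in a model where a fraction of a task is useful. A scheduler, however, launches whole tasks.

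Parkes, Procaccia and Shah \cite{parkes} proved that with whole tasks, a strategy-proof and Pareto efficient mechanism can have neither sharing incentive nor envy-freeness up to one task. They responded by giving up strategy-proofness. Metin \cite{metin} showed how easily the DRF loop is manipulated: a user only has to report a multiple of her true demand. His Precomputed DRF (PDRF) avoids this by rounding the divisible allocation down, but it can leave almost one task \emph{per user} unused. His heuristic for handing out the remainder brings manipulation back, as we show in Section~\ref{pdrf}.

This raises the question of how much capacity a fair and exactly strategy-proof scheduler has to leave idle. We give three results for deterministic mechanisms, with $n\geq2$ users and one pool of $m$ resources.

\begin{enumerate}
\item \emph{The waste need not grow with the number of users} (Theorem~\ref{thm:main}). Our mechanism, Look-Ahead DRF (LDRF), admits no misreport from which every member of a coalition gains. It has sharing incentive, is envy-free up to one task, and gives everyone at least as many tasks as PDRF. Adding fractions of at most $m$ tasks makes its allocation Pareto efficient in the divisible model. If all demands are positive, one fraction suffices.

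\item \emph{Exact efficiency forces a dictator} (Theorem~\ref{thm:dictator}). On positive demands, a strategy-proof and Pareto efficient mechanism gives one fixed user all the tasks she could run alone, once the other users' tasks are small enough. How small may depend on the mechanism and on the resource proportions of the tasks. We also give a bound that is independent of the mechanism: for fixed $n$ and fixed proportions, at almost every vector of task sizes, some user has dominant share $1-\mathcal{O}(s^*)$, where $s^*$ is the largest size.

\item \emph{The wasted task can be the largest one} (Theorem~\ref{thm:waste}). A strategy-proof mechanism that is envy-free up to one task sometimes wastes almost $s^*$, although all users but one have tasks arbitrarily smaller than $s^*$. The same holds with $2^{-n}s^*$ if we assume only that each user is guaranteed some positive fraction of the pool.
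\end{enumerate}

The divisible model is usually justified by the fact that tasks are small relative to a cluster. Our results show that this justification needs care. As tasks shrink, every strategy-proof and exactly efficient mechanism becomes a dictatorship. Allowing a single task of waste changes the limit: on the same profiles, LDRF converges to divisible DRF.

Section~\ref{related} discusses earlier work, and Section~\ref{models} fixes the setting and reviews DRF and PDRF. We define LDRF in Section~\ref{ldrf} and prove its properties in Section~\ref{properties}. Sections~\ref{dictator} and~\ref{waste} contain the dictatorship theorem and the lower bounds. Section~\ref{complexity} treats running time, Section~\ref{discussion} discusses limitations and weights, and Section~\ref{conclusion} concludes.

\section{Related Work}
\label{related}

DRF is due to Ghodsi and colleagues \cite{ghodsi}. For divisible Leontief preferences, efficient and strategy-proof rules were also developed by Nicol\`o \cite{nicolo} and by Li and Xue \cite{lixue}. Recent work on the cost of strategy-proofness, such as that of Lou and Luo \cite{louluo}, concerns social welfare in the divisible model.

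The closest study is \cite{parkes}, whose model of indivisible tasks we use. Besides the two impossibility results above, it introduces SequentialMinMax, which is Pareto efficient, has sharing incentive and is envy-free up to one task, but is not strategy-proof. That algorithm already considers dominant shares \emph{after} a prospective allocation. In apportionment, ordering by the share after an award is Jefferson's method, and ordering by the share before it is Adams's method \cite{balinski}. We claim no novelty for the order. What we add is a rule for tasks that do not fit, and the proof that this rule yields group strategy-proofness. The argument is related to those for progressive filling \cite{ghodsi,parkes} and fixed-path rationing \cite{moulin}.

Friedman, Ghodsi and Psomas \cite{friedman} consider discrete jobs that run in containers on several machines. They give impossibility results for deterministic mechanisms, and a randomised mechanism that is fair, efficient and strategy-proof ex ante. We use neither lotteries nor containers, so a user may repack her bundle freely. PDRF and its heuristic appear in \cite{metin}, and are applied to arriving and departing users in \cite{metindynamic}.

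In exchange economies with classical preferences, Zhou \cite{zhou} proved that efficiency and strategy-proofness imply dictatorship for two agents. Serizawa and Weymark \cite{serizawa} ruled out minimum consumption guarantees for any number of agents. Kato and Ohseto \cite{kato} gave mechanisms in which the identity of the dictator depends on other agents' reports. Divisible Leontief preferences escape these impossibilities. Theorem~\ref{thm:dictator} shows that arbitrarily small indivisibilities remove the escape. To our knowledge, no dictatorship theorem for an arbitrary number of users was known in this model.

The proof of Theorem~\ref{thm:waste}(b) uses alternating sums over a box of reports, a device familiar from the study of budget balance \cite{walker}.

\section{Related Models}
\label{models}

\subsection{Indivisible Tasks}

Let $N=\{1,\dots,n\}$, with $n\geq2$, and normalise each of the $m$ capacities to $1$. We write $\one$ for the capacity vector and compare vectors coordinatewise. One task of user $i$ needs a nonzero real vector $d_i\in[0,1]^m$. Its \emph{size} and \emph{shape} are
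\[
s_i=\max_j d_{ij},\qquad e_i=d_i/s_i .
\]
The size is the quantity called $ds_i$ in \cite{metin}. Put $s^*=\max_i s_i$. A profile of demands is \emph{positive} if every $d_{ij}>0$.

The utility of a bundle $B$ is the number of whole tasks it holds:
\[
u_i(B)=\max\{t\in\mathbb{Z}_{\geq0}: t\,d_i\leq B\}.
\]
A \emph{mechanism} maps each reported profile deterministically to nonnegative bundles $B_1,\dots,B_n$ with $\sum_iB_i\leq\one$. At a given profile, the task counts, the dominant shares and the idle vector are
\[
g_i=u_i(B_i),\qquad q_i=g_is_i,\qquad w=\one-\sum_i g_id_i .
\]
We use the following properties.

\begin{itemize}
\item \emph{Sharing Incentive}: $g_i\geq\floor{1/(ns_i)}$ for every $i$.
\item \emph{Envy-Freeness up to one task} (EF1): $u_i(B_k)\leq g_i+1$ for all $i,k$.
\item \emph{Pareto Efficiency}: no utility can be raised without lowering another. Equivalently, no user has $d_i\leq w$.
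\item \emph{Strategy-Proofness}: no user can raise her true utility by changing her report.
\item \emph{Group Strategy-Proofness}: no nonempty coalition can strictly raise the true utility of each of its members by changing their reports. This is sometimes called weak group strategy-proofness.
\end{itemize}

\subsection{Dominant Resource Fairness}
\label{drf}

On a positive profile, divisible DRF gives user $i$ the bundle $\lambda e_i$, where
\[
\lambda=\frac{1}{\max_j\sum_i e_{ij}}\geq\frac1n .
\]
The discrete DRF loop repeatedly gives one task to a user with the smallest current dominant share. The following manipulation is from \cite{metin}. Two users of size $1/4$ share one resource, and each truthfully obtains two tasks. If one reports $3/4$, she is served while her current share is still zero, and her bundle holds three true tasks.

\subsection{Precomputed Dominant Resource Fairness}
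\label{pdrf}

PDRF gives user $i$ exactly $\floor{\lambda/s_i}$ tasks. On positive profiles it inherits strategy-proofness from divisible DRF, because a misreport yields a subset of the corresponding divisible bundle. Its waste can grow with $n$. If all users share one resource and have the same size, slightly above $1/(nt)$ for an integer $t$, then PDRF launches $nt-n$ tasks although $nt-1$ fit.

The heuristic of \cite{metin} offers each user one more task, in increasing order of allocated share. Suppose both of two users have size $0.3$. PDRF gives each one task, and only one of them gets a second. If the other reports $0.6$, PDRF gives her nothing, so she comes first in the extra pass. She receives $0.6$ and runs two tasks. The heuristic is therefore manipulable.

\section{Look-Ahead Dominant Resource Fairness}
\label{ldrf}

Both manipulations work because a user's priority ignores the size of the task she is about to receive. LDRF gives the $t$-th task of user $i$ the \emph{level} $ts_i$ and the \emph{key} $(ts_i,i)$. It considers tasks in lexicographic order of their keys.

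The order alone is not enough. Skipping each task that does not fit would give a Pareto efficient mechanism with sharing incentive, which must be manipulable \cite{parkes}. Instead, LDRF \emph{charges} the largest fraction of such a task that does fit. This fraction stays idle, and its owner retires. We call this her \emph{failed} task. Algorithm~\ref{pseudocode} defines the mechanism, and Section~\ref{complexity} shows how to precompute its outcome.

\begin{algorithm}
\begin{algorithmic}[1]
\State $\rho\gets\one$; \ $A\gets N$; \ $g_i\gets0$ for all $i$
\While{$A\neq\emptyset$}
  \State $i\gets$ the user in $A$ with the smallest key $((g_i+1)s_i,\,i)$
  \State $\theta\gets\min\{1,\ \min_{j:d_{ij}>0}\rho_j/d_{ij}\}$
  \State $\rho\gets\rho-\theta d_i$ \Comment{charge the part that fits}
  \If{$\theta=1$}
    \State $g_i\gets g_i+1$ \Comment{the task is granted}
  \Else
    \State $\theta_i\gets\theta$; \ $A\gets A\setminus\{i\}$ \Comment{the task fails}
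  \EndIf
\EndWhile
\State \Return $B_i=g_id_i$ for all $i$
\end{algorithmic}
\caption{Look-Ahead Dominant Resource Fairness (LDRF)}
\label{pseudocode}
\end{algorithm}

Resource $j$ is \emph{exhausted} once $\rho_j=0$. Two facts are immediate. After a task fails, some resource that it demands is exhausted. After a resource is exhausted, no task that demands it is granted.

\section{Properties and Bounds for LDRF}
\label{properties}

\subsection{Incentives}

\begin{lemma}
\label{lem:gsp}
LDRF is group strategy-proof, also when true or reported demands have zero entries.
\end{lemma}

\begin{proof}
Suppose every member of a coalition $C$ gains. Primes refer to the manipulated run. For $i\in C$,
\begin{equation}
\label{eq:gain}
g_i'd_i'\geq(g_i+1)d_i .
\end{equation}
Let $J$ be the set of resources demanded in some member's report $d_i'$. By \eqref{eq:gain}, $J$ also contains every resource that a member truly demands. So members use nothing outside $J$ in either run.

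Let $T^*$ be the smallest key of a member's failed task in the truthful run. Taking the largest coordinate in \eqref{eq:gain} gives $g_i's_i'\geq(g_i+1)s_i$. Thus, in the manipulated run, every member is granted a task with key at least $T^*$. In that run, no task with key below $T^*$ can therefore exhaust a resource of $J$.

In the truthful run, let $T$ be the key of the first task that exhausts a resource of $J$, and let $j_0$ be such a resource. Then $T\leq T^*$. Since $T^*$ carries the index of a member, an outsider's key that is at most $T$ is strictly below $T^*$.

We claim that the same outsider tasks with keys below $T$ are processed in both runs, with the same fractions. We use induction on the key. Such a task exhausts no resource of $J$ in either run. Hence, if it belongs to user $k$, its fraction in each run is
\begin{equation}
\label{eq:outside}
\min\bigl(\{1\}\cup\{\rho_j/d_{kj}: j\notin J,\ d_{kj}>0\}\bigr).
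\end{equation}
The residuals outside $J$ depend only on earlier outsider tasks, so they agree. This proves the claim.

If the task with key $T$ belongs to an outsider, its fraction equals \eqref{eq:outside} in the manipulated run and is at most \eqref{eq:outside} in the truthful run. In all cases, the outsiders are charged at least as much of $j_0$ in the manipulated run as they are charged up to and including $T$ in the truthful run.

A member's truthful charge on $j_0$ is at most $(g_i+\theta_i)d_{ij_0}$. By \eqref{eq:gain}, this is at most $g_i'd'_{ij_0}$. The inequality is strict for a member with $d'_{ij_0}>0$: use $\theta_i<1$ if $d_{ij_0}>0$, and $g_i'\geq1$ otherwise. Such a member exists because $j_0\in J$.

The truthful charges on $j_0$ up to and including $T$ sum to $1$. The manipulated charges on $j_0$ therefore sum to more than $1$, which is impossible.
\end{proof}

\subsection{Fairness and Efficiency}

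\begin{theorem}
\label{thm:main}
LDRF is group strategy-proof, and the following hold at every profile.
\begin{enumerate}
\item[(a)] $g_i\geq\floor{\lambda/s_i}$ for all $i$. So LDRF has sharing incentive and gives each user at least her PDRF allocation. On positive profiles, $\lambda-s_i<q_i\leq\lambda+s^*$.
\item[(b)] The allocation is EF1. Moreover, $u_i(\beta B_k)\leq g_i$ for all $i,k$ and all $0\leq\beta<1$.
\item[(c)] At most $m$ of the fractions $\theta_i\in[0,1)$ are nonzero, and at most one is nonzero on a positive profile. The bundles $(g_i+\theta_i)d_i$ form a feasible allocation that is Pareto efficient for divisible tasks.
\item[(d)] Some user $k$ has $d_k\not\leq w$. In particular, $\min_jw_j<s^*$, and no feasible allocation makes every user better off.
\end{enumerate}
\end{theorem}

\begin{proof}
Group strategy-proofness is Lemma~\ref{lem:gsp}.

(a) The tasks of level at most $\lambda$ come first. Their total demand is at most $\lambda\sum_ie_i\leq\one$, so all are granted. On a positive profile, let $h$ be the level of the first failed task. No later task is granted, so $q_i\leq h\leq q_i+s_i$ for all $i$. Then $(h-s^*)\sum_ie_i\leq\sum_iq_ie_i\leq\one$, which gives $h\leq\lambda+s^*$.

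(b) Suppose $\beta g_kd_k\geq(g_i+1)d_i$ for some $\beta\leq1$. Then $g_k\geq1$, and $k$ demands every resource that $i$ demands. One of these is exhausted when $i$ retires, so the last granted task of $k$ precedes the failed task of $i$. Hence
\[
g_ks_k\leq(g_i+1)s_i\leq\beta g_ks_k .
\]
It follows that $\beta=1$ and $g_ks_k=(g_i+1)s_i$. In particular, $B_k$ cannot hold $g_i+2$ tasks of $i$.

(c) A task with $0<\theta<1$ exhausts a resource that was not exhausted before. This happens at most $m$ times. On a positive profile, every task after the first exhaustion has $\theta=0$. The bundles $(g_i+\theta_i)d_i$ are exactly the charges, so they are feasible, and each user demands a resource that they use up. No user can then obtain more unless another obtains less.

(d) Let $k$ own the first failed task. All earlier charges are granted tasks, and $d_k$ does not fit beside them. So $d_k\not\leq w$.
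\end{proof}

\section{Exact Efficiency Forces a Dictator}
\label{dictator}

We now turn to arbitrary strategy-proof mechanisms. We assume no continuity, anonymity or non-bossiness. Until stated otherwise, the shapes $e_1,\dots,e_n$ are fixed and positive, and only the sizes $s\in(0,1]^n$ vary. Let $\kappa=\min_{i,j}e_{ij}$.

\subsection{Caps}

Define the \emph{cap} of user $i$ by
\[
c_i(s_{-i})=\sup_{x\in(0,1]}q_i(x,s_{-i})\in[0,1].
\]
It does not depend on her own size.

\begin{lemma}
\label{lem:cap}
Let the mechanism be strategy-proof, and let $t$ be a nonnegative integer. If $ts_i\leq q_i(x,s_{-i})$ for some $x$, and in particular if $ts_i<c_i$, then $g_i(s)\geq t$. Consequently,
\[
c_i-s_i\leq q_i\leq c_i ,
\]
and $q_i=s_i\floor{c_i/s_i}$ whenever $c_i/s_i$ is not an integer.
\end{lemma}

\begin{proof}
Reporting size $x$ yields a bundle containing $q_i(x,s_{-i})e_i\geq td_i$. So the truthful report must yield at least $t$ tasks. Taking $t=g_i+1$ shows that $q_i+s_i<c_i$ is impossible. The remaining claims follow from $q_i\leq c_i$ and the fact that $q_i$ is a multiple of $s_i$.
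\end{proof}

For the rest of this section, the mechanism is strategy-proof and Pareto efficient on positive profiles. For a load vector $V$, put
\[
\varphi_a(V)=\min_j\frac{1-V_j}{e_{aj}} .
\]
This is the largest dominant share of user $a$ that fits beside $V$. Feasibility and efficiency say that, for every $a$,
\begin{equation}
\label{eq:po}
0\leq\varphi_a\Bigl(\sum_{i\neq a}q_ie_i\Bigr)-q_a<s_a .
\end{equation}

\subsection{Limits of Small Tasks}

We will fix the sizes of some users and let the other sizes tend to zero. The fixed users have only finitely many possible allocations, and this will force the mechanism to converge.

Let $\mathbb{F}$ be the countable field generated over $\mathbb{Q}$ by the entries $e_{ij}$. A \emph{state} $\sigma$ consists of a proper subset $S\subset N$ and sizes $(s_i)_{i\in S}$. It is \emph{generic} if these sizes, together with $1$, are linearly independent over $\mathbb{F}$. It is \emph{admissible} if it is generic, or becomes generic after deleting one user of size $1$.

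A size $x$ is \emph{fresh} for $\sigma$ if it lies outside the $\mathbb{F}$-span of $1$ and the sizes in $\sigma$. All but countably many sizes are fresh. We write $\sigma+(k,x)$ for the result of adding user $k$ with size $x$. Adding a fresh size preserves genericity and admissibility, as long as some user remains outside the state.

\begin{lemma}
\label{lem:injective}
Let $\sigma$ be admissible and $a\notin S$. The map $t\mapsto\varphi_a(\sum_{i\in S}t_id_i)$ is injective on the finite set of feasible task counts $t\in\mathbb{Z}_{\geq0}^S$. If $\sigma$ is generic, all its values are positive.
\end{lemma}

\begin{proof}
If $t$ serves a user of size $1$, then all other counts are zero, because shapes are positive. The value is then $0$. For every other feasible $t$, linear independence gives $1-\sum_it_is_ie_{ij}\neq0$ for all $j$, so the value is positive.

Suppose $t$ and $t'$ have the same positive value, with the minima attained at $j$ and $j'$, respectively. Comparing the coefficients of $1$ and of the sizes gives
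\[
e_{aj}=e_{aj'},\qquad t_ie_{ij}=t_i'e_{ij'}\quad(i\in S).
\]
Put $y_i=t_is_ie_{ij}$ and $z_i=e_{ij'}/e_{ij}$. Since $e_{aj}=e_{aj'}$, the choice of $j$ gives $\sum_iy_iz_i\leq\sum_iy_i$. Likewise, the choice of $j'$ gives $\sum_iy_i/z_i\leq\sum_iy_i$. Adding these,
\[
\sum_iy_i\,(z_i+1/z_i-2)\leq0 .
\]
So $z_i=1$ whenever $y_i>0$, and then $t_i=t_i'$. If $y_i=0$, both counts are zero.
\end{proof}

In the next lemma, $s_R\to0$ means $\max_{a\in R}s_a\to0$. These sizes need not be fresh, and they may shrink at unrelated rates.

\begin{lemma}
\label{lem:limit}
Let $\sigma$ be an admissible state on $S$, and let $R=N\setminus S$. As $s_R\to0$:
\begin{enumerate}
\item[(i)] for each $a\in R$, both $c_a$ and $q_a$ converge to a number $\gamma_a(\sigma)$;
\item[(ii)] at most one of these numbers is positive;
\item[(iii)] the counts $(g_i)_{i\in S}$ are eventually constant. If $V(\sigma)$ is their total load, and $\gamma_b(\sigma)=0$ for all $b\in R\setminus\{a\}$, then $\gamma_a(\sigma)=\varphi_a(V(\sigma))$.
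\end{enumerate}
\end{lemma}

\begin{proof}
First note that (i) and (ii) imply (iii). Choose $a\in R$ such that all other limits vanish. By \eqref{eq:po}, $\varphi_a(\sum_{i\in S}g_id_i)\to\gamma_a(\sigma)$. The left side takes finitely many values, so it eventually equals its limit. Lemma~\ref{lem:injective} then determines the counts.

We prove (i) and (ii) by induction on $|R|$, for all admissible states at once. If $R=\{a\}$, then $c_a$ is constant and $q_a\to c_a$ by Lemma~\ref{lem:cap}. Now let $|R|\geq2$.

\emph{Proof of (i).} Fix $a\in R$ and a fresh size $x$. By (iii) for $\sigma+(a,x)$, the count of $a$ at size $x$ eventually equals some $t$, as the other sizes in $R$ tend to zero. So $c_a$ eventually lies in $[tx,(t+1)x]$. But $c_a$ does not depend on $x$, and $x$ can be arbitrarily small. Hence $c_a$ converges, and $q_a$ has the same limit by Lemma~\ref{lem:cap}.

Because this convergence is joint in all sizes of $R$, for distinct $a,k\in R$ we also have
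\begin{equation}
\label{eq:continuity}
\gamma_a(\sigma+(k,x))\to\gamma_a(\sigma)\quad\text{as $x\to0$ through fresh sizes.}
\end{equation}

\emph{Proof of (ii) for $|R|\geq3$.} Suppose $a$ and $b$ have positive limits. Add a third user of $R$ to the state with a small fresh size. By \eqref{eq:continuity}, both limits stay positive, contrary to the induction hypothesis.

\emph{Proof of (ii) for $R=\{a,b\}$.} Suppose $\gamma_a=\gamma_a(\sigma)$ and $\gamma_b=\gamma_b(\sigma)$ are both positive. We show that each user's cap must absorb the other's rounding loss, and that this cannot happen for both at once.

In the state $\sigma+(a,x)$, with $x$ fresh, let $y_x$ be the eventual share of $a$, and let $V_x$ be the eventual load of $S$. Since $c_a\to\gamma_a$ as $s_b\to0$, we have $\gamma_a-x\leq y_x\leq\gamma_a$. Write $c_b(x)$ for the cap of $b$ in this state. By (iii),
\[
c_b(x)=\varphi_b(V_x+y_xe_a).
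\]
Letting $x\to0$ gives $\varphi_b(V_x+\gamma_ae_a)\to\gamma_b$. There are finitely many possible $V_x$, so equality holds for all small fresh $x$. As $e_{aj}/e_{bj}\geq\kappa$ for all $j$, it follows that
\begin{equation}
\label{eq:absorb}
c_b(x)\geq\gamma_b+\kappa(\gamma_a-y_x).
\end{equation}

For a large integer $t$, put $\eta=\kappa\min\{\gamma_a,\gamma_b\}/(2t)$. Choose sizes $x,x'$, each fresh for $\sigma$, with
\[
\gamma_a<tx<\gamma_a+\eta,\qquad \gamma_b<tx'<\gamma_b+\eta .
\]
The share $y_x$ is a multiple of $x$ below $tx$, so
\[
\gamma_a-y_x\geq\gamma_a-(t-1)x>x-\eta>\frac{\gamma_a}{2t}.
\]
By \eqref{eq:absorb}, $c_b(x)\geq\gamma_b+\eta>tx'$. Symmetrically, $c_a(x')>tx$.

At the profile with $(s_a,s_b)=(x,x')$, Lemma~\ref{lem:cap} now gives $q_a>\gamma_a$ and $q_b>\gamma_b$. If $V$ is the load of $S$ at this profile, feasibility implies
\[
\min_j\,(1-V_j-\gamma_ae_{aj}-\gamma_be_{bj})>0 .
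\]
This quantity takes finitely many values, so it stays bounded away from zero as $t\to\infty$. However, $q_a\to\gamma_a$ and $q_b\to\gamma_b$ by (i), so \eqref{eq:po} forces it to tend to zero. This contradiction completes the induction.
\end{proof}

By Lemmas~\ref{lem:injective} and~\ref{lem:limit}, a generic state has exactly one user with a positive limit. We call her the \emph{heir} of the state.

\subsection{Dictatorship Theorem}

\begin{theorem}
\label{thm:dictator}
Let $n\geq2$ and $m\geq1$, and consider a mechanism that is strategy-proof and Pareto efficient on positive profiles.
\begin{enumerate}
\item[(a)] There is a user $\ell$ with the following property. For every choice of positive shapes there is a $\delta>0$ such that
\[
\boxed{\,g_\ell=\floor{1/s_\ell}\quad\text{whenever } s_i\leq\delta\text{ for all } i\neq\ell .\,}
\]
\item[(b)] For every choice of positive shapes, with smallest entry $\kappa$, and for Lebesgue-almost every $s\in(0,1]^n$,
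\[
\max_iq_i\geq1-(2n/\kappa)^n\,s^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the shapes, and let $\ell$ be the heir of the empty state.

\emph{Step 1: there are arbitrarily small $s_{-\ell}$ with $g_\ell(1,s_{-\ell})=1$.} Starting from the empty state, add the users other than $\ell$ one at a time. We maintain a generic state $\sigma$ with $V(\sigma)=0$ and heir $\ell$.

To add $k$, choose a sufficiently small fresh size $x$. The eventual counts of the earlier users remain zero, by Lemma~\ref{lem:limit}(iii) for $\sigma$. The eventual count of $k$ is zero, because her cap tends to $\gamma_k(\sigma)=0$ while her size stays $x$. The heir is still $\ell$, by \eqref{eq:continuity}.

We end with a vector $s_{-\ell}$, as small as we like, at which all other users get no tasks when $s_\ell$ is small. Take $s_\ell=1/t$ for a large integer $t$. Efficiency forces $g_\ell=t$, and so $q_\ell=1$. By Lemma~\ref{lem:cap}, $g_\ell(1,s_{-\ell})=1$.

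\emph{Step 2: all small $s_{-\ell}$ behave in this way.} The state that consists of user $\ell$ with size $1$ is admissible. Hence $g_\ell(1,s_{-\ell})$ is constant on some set $(0,\delta]^{n-1}$. By Step 1, the constant is $1$. On this set, Lemma~\ref{lem:cap} and feasibility give $g_\ell=\floor{1/s_\ell}$ for every $s_\ell$.

\emph{Step 3: $\ell$ does not depend on the shapes.} It suffices to compare shape profiles $e$ and $e'$ that differ for one user $k$. Suppose their dictators $\ell$ and $\ell'$ differ. By symmetry, assume $k\neq\ell$.

Fix the sizes of all users except $k$ below both thresholds. Take $s_\ell=1/t$ for an integer $t$. Take the other fixed sizes to be, together with $1$, linearly independent over the field generated by both shape profiles. Under $e$, for all small $s_k$, user $\ell$ uses up a resource, and so $g_k=0$.

Under $e'$, we claim that $g_k>0$ for small $s_k$. This is clear if $\ell'=k$. Otherwise $\ell'\notin\{k,\ell\}$ and $g_{\ell'}>0$. If $g_k=0$, then every $w_j$ is nonzero by linear independence, since the coefficient of $s_{\ell'}$ in it is nonzero. The $w_j$ then lie in a finite set of positive numbers that does not depend on $s_k$. For small $s_k$ this contradicts efficiency, which proves the claim.

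So some report with shape $e_k'$ earns user $k$ a positive amount of every resource. If her true shape is $e_k$ and her true size is small enough, that bundle holds a task, while the truthful report earns none. This contradicts strategy-proofness.

(b) Outside a countable union of hyperplanes, $1,s_1,\dots,s_n$ are linearly independent over $\mathbb{F}$. Fix such an $s$. Each restriction $s_S$ to a proper subset is a generic state. Put $E_r=((2n/\kappa)^r-1)s^*$. We claim that
\[
\gamma_a(s_S)\leq E_{|S|}\quad\text{or}\quad\gamma_a(s_S)\geq1-E_{|S|}\qquad(a\notin S).
\]
Only the heir needs checking. For $S=\emptyset$, her limit is $\varphi_a(0)=1$.

Let $|S|=r\geq1$, and let $y_i$ be the eventual share of $i\in S$ in the state $s_S$. Lemma~\ref{lem:cap} gives
\[
\gamma_i(s_{S\setminus\{i\}})-s^*\leq y_i\leq\gamma_i(s_{S\setminus\{i\}}).
\]
The heir's limit is $\varphi_a(\sum_{i\in S}y_ie_i)$. If some $\gamma_i(s_{S\setminus\{i\}})\geq1-E_{r-1}$, then a dominant resource of $i$ bounds this limit above by $(E_{r-1}+s^*)/\kappa\leq E_r$. Otherwise, by induction, all $y_i\leq E_{r-1}$, and the limit is at least $1-nE_{r-1}\geq1-E_r$. This proves the claim.

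Finally, $c_i(s_{-i})=\gamma_i(s_{-i})$. If some cap is at least $1-E_{n-1}$, that user has $q_i\geq1-E_{n-1}-s^*$, which suffices. Otherwise all $q_i\leq E_{n-1}$, and efficiency gives $1-nE_{n-1}<s^*$. Then $(2n/\kappa)^ns^*>1$, and the stated bound holds trivially.
\end{proof}

\section{Lower Bounds on Waste}
\label{waste}

Under LDRF, the idle capacity may be almost as large as the largest task, even when other users have much smaller tasks. One might hope for a fair and strategy-proof mechanism whose waste is bounded by a multiple of the median size, or at least of the second largest size. We show that there is none.

In this section all shapes equal $\one$, so we may treat $w=1-\sum_iq_i$ as a number. Fix $K>1$ and $\delta\in(0,1]$. A profile is \emph{lopsided} if one user has size $s^*\leq\delta$ and all others have size at most $s^*/K$.

\begin{theorem}
\label{thm:waste}
Let $n\geq2$, and consider any strategy-proof mechanism and any $K$ and $\delta$ as above.
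\begin{enumerate}
\item[(a)] If the mechanism is EF1, then for every $\varepsilon\in(0,1)$ some lopsided profile has $w\geq(1-\varepsilon)s^*$.
\item[(b)] If there is an $\alpha\in(0,1]$ such that $g_i\geq\floor{\alpha/s_i}$ for all users and profiles, then some lopsided profile has $w\geq2^{-n}s^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose an integer $t\geq1/\delta$, and put
\[
\eta=\frac{\varepsilon}{3n^2t},\qquad\tau=\frac1n+\eta,\qquad x=\frac\tau t,\qquad x_0=\min\Bigl\{\frac\eta3,\frac xK\Bigr\}.
\]
Then $x\leq\delta$ and $\varepsilon x\geq3n\eta$. By EF1, a user $i$ of size $x_0$ always satisfies
\begin{equation}
\label{eq:ef}
q_i>q_k-2x_0\quad\text{for every }k.
\end{equation}
When all sizes are $x_0$, this and feasibility give $q_k<1/n+2x_0$. Hence $c_k<\tau$ for every $k$.

Now raise the size of user $k$ alone to $x$. The profile is lopsided. Her cap is unchanged, so $q_k\leq\tau-x$. If $w<(1-\varepsilon)x$, the others together hold more than
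\[
1-\tau+3n\eta=(n-1)\tau+2n\eta .
\]
One of them holds more than $\tau+2\eta$, so by \eqref{eq:ef} each of them holds more than $\tau$.

Suppose this happens for both $k=1$ and $k=2$. Give users $1$ and $2$ size $x$, and everyone else size $x_0$. Each of the two could obtain more than $\tau=tx$ by reporting $x_0$. So $q_1,q_2\geq\tau$ by Lemma~\ref{lem:cap}. By \eqref{eq:ef}, every other share exceeds $\tau-2x_0>1/n$. The shares sum to more than $1$, a contradiction.

(b) We may increase $K$, so assume $K\geq n2^{n+2}$. Every cap is at least $\alpha$, since a user can report size $\alpha$. Suppose that $w<2^{-n}s^*$ at every lopsided profile.

Choose sets $P_n,P_{n-1},\dots,P_1$ of $2^n$ primes each, in this order. Take the primes so large that the intervals
\[
I_r=\Bigl[\frac{\alpha}{2\max P_r},\ \frac{2}{\min P_r}\Bigr]
\]
satisfy $\max I_n\leq\delta$ and $K\max I_r\leq\min I_{r+1}$ for $r<n$. Put $x_0=\min I_1/K$.

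A \emph{box of dimension $r$} has $r$ distinct members. Its $h$-th member has a lower and an upper size in $I_h$, and all nonmembers have size $x_0$. Its $2^r$ vertices are the resulting profiles. They are lopsided if $r\geq1$. For a function $f$ of the profile, let
\[
\Delta f=\sum_{\text{vertices }v}(-1)^{\text{number of upper sizes in }v}f(v).
\]
The box \emph{detects} a nonmember $k$ if the integer
\[
\mu(c)=\Delta\,[c_k=c]
\]
is nonzero for some $c$, where the brackets denote an indicator. The box of dimension $0$ detects every user.

We show that if a box of dimension $r<n$ detects $k$, then $k$ can be added so that the new box again detects a nonmember. This is a contradiction, since a box of dimension $n$ has no nonmembers.

Let $C\subset[\alpha,1]$ be the set of values of $c_k$ at the vertices. Let $c^*$ be the largest of them with $\mu(c^*)\neq0$. For each $c\in C$ below $c^*$, at most one prime $p$ makes $pc/c^*$ an integer. Since $|C|\leq2^r<2^n$, some $p\in P_{r+1}$ makes none of these numbers an integer.

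The point $x=c^*/p$ is interior to $I_{r+1}$. Give user $k$ sizes $x^-<x<x^+$ in $I_{r+1}$. If they are close enough to $x$, then no element of $C$ is a multiple of either, and
\[
\floor{c/x^-}=\floor{c/x^+}\quad(c\in C,\ c<c^*),\qquad
\floor{c^*/x^-}=\floor{c^*/x^+}+1 .
\]
Let $\Delta'$ be the alternating sum for the new box. By Lemma~\ref{lem:cap},
\[
\Delta'q_k=\sum_{c\in C}\mu(c)\bigl(x^-\floor{c/x^-}-x^+\floor{c/x^+}\bigr).
\]
This tends to $\mu(c^*)x$ as $x^\pm\to x$. We may therefore arrange that $|\Delta'q_k|>\frac34x^+$.

The new box has $2^r$ vertices of each sign. So a function with values in $[0,b]$ at the vertices has $|\Delta'f|\leq2^rb$. As $r\leq n-1$, our assumption on $w$ and Lemma~\ref{lem:cap} give
\[
|\Delta'w|\leq\frac{x^+}{2},\qquad
\sum_{i\neq k}|\Delta'(c_i-q_i)|\leq\frac{n2^rx^+}{K}\leq\frac{x^+}{8}.
\]
Apply $\Delta'$ to the identity $q_k+\sum_{i\neq k}q_i+w=1$. Since $\frac34>\frac12+\frac18$, we obtain $\sum_{i\neq k}\Delta'c_i\neq0$.

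For a member $i$ we have $\Delta'c_i=0$, because her cap does not depend on her own size. Hence some nonmember $i$ of the new box has $\Delta'c_i\neq0$. As $\Delta'c_i=\sum_cc\,\Delta'[c_i=c]$, the new box detects her.
\end{proof}

On these profiles LDRF has $w<s^*$. Part (a) shows that this bound is the best possible among strategy-proof EF1 mechanisms, even on lopsided profiles.

LDRF also always leaves at least one user whose next task does not fit. Under either fairness assumption, no strategy-proof mechanism can guarantee two such users. Indeed, for large $K$, the idle capacity in Theorem~\ref{thm:waste} holds any prescribed number of extra tasks for all $n-1$ small users at once.

\section{Complexity Analysis of LDRF}
\label{complexity}

Algorithm~\ref{pseudocode} handles one task at a time. Like the DRF loop analysed in \cite{metin}, it takes pseudo-polynomial time. The loop can be bypassed.

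\begin{proposition}
Suppose that, before normalisation, all capacities and demands are integers of value at most $Z\geq2$. The LDRF allocation can be computed in polynomial time, with $\mathcal{O}(nm^2\log Z)$ arithmetic operations, including floors. On positive profiles, $\mathcal{O}(nm\log Z)$ operations suffice.
\end{proposition}

\begin{proof}
Every level is a fraction with denominator at most $Z$, so distinct levels differ by at least $Z^{-2}$. We work in rounds. At the start of a round, retire every user who demands an exhausted resource, since she would be charged nothing further. If users remain, bisect on $h\in[0,2]$ with the test
\[
\sum_{i\in A}\max\{0,\floor{h/s_i}-g_i\}\,d_i\leq\rho .
\]
The test is monotone and costs $\mathcal{O}(nm)$ operations. It holds at $0$, and it fails at $2$ because $s_i\floor{2/s_i}>1$.

After $\mathcal{O}(\log Z)$ steps, the test holds at some $h^-$ and fails at some $h^+<h^-+Z^{-2}$. Grant all remaining tasks of users in $A$ up to level $h^-$. The interval $(h^-,h^+]$ contains one level, and we process its at most $n$ tasks individually. One of them fails, so a new resource is exhausted in this round.

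There are thus at most $m$ rounds, and only one on a positive profile. In the original units, each nonzero fractional charge multiplies the common denominator of the residuals by at most $Z$. There are at most $m$ such charges, so all numbers have polynomial length.
\end{proof}

\section{Discussion}
\label{discussion}

\subsection{Scope of the Results}

The restriction to small tasks in Theorem~\ref{thm:dictator}(a) cannot be dropped. The following example is in the spirit of \cite{kato}. Three users share one resource, and each in turn takes as many tasks as fit. The order is $1,2,3$ if $s_3\leq1/2$, and $2,1,3$ otherwise. The mechanism is efficient, and users $1$ and $2$ cannot affect the order. Less than half of the resource ever reaches user $3$. So a report above $1/2$ earns her nothing, and no report helps her if her true size is above $1/2$. The mechanism is thus strategy-proof, but no user is a dictator at all profiles.

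We leave three quantitative questions open. The first is whether the threshold in Theorem~\ref{thm:dictator}(a) can be chosen independently of the mechanism. The second is whether $2^{-n}$ in Theorem~\ref{thm:waste}(b) can be replaced by an absolute constant. The third concerns zero demands, where several of the $m$ idle fractions of LDRF may occupy the same resource. We do not know whether this can be avoided.

\subsection{Weighting Policies}

For publicly known weights $\omega_i>0$, replace the key $(ts_i,i)$ by $(ts_i/\omega_i,i)$. Inequality \eqref{eq:gain} still implies that a successful manipulator is granted a task no earlier than her truthful failure. The proofs of Lemma~\ref{lem:gsp} and of Theorem~\ref{thm:main}(c) and (d) therefore apply unchanged. All tasks with $ts_i/\omega_i\leq1/\sum_k\omega_k$ fit together. So each user does at least as well as with a private fraction $\omega_i/\sum_k\omega_k$ of the pool.

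\section{Conclusion}
\label{conclusion}

A scheduler for indivisible tasks does not have to give up the incentive guarantee of DRF. Ordering tasks by the share they lead to, and charging the tasks that fail, gives group strategy-proofness, sharing incentive and envy-freeness up to one task. The cost is at most $m$ partial tasks for the whole system, and one partial task when demands are positive. On positive demands, a deterministic strategy-proof mechanism that insists on exact efficiency is a dictatorship for sufficiently small tasks.

\end{document}
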